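\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{rmk}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{lmm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Om}{\Omega^\epsilon_\infty}
\newcommand{\Oi}{\tilde{\mathcal O}_\infty}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Polynomial Bounds in the Sampling Rate for\\ Maximal Input-Saturated Output-Admissible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper asks how complex the maximal input-saturated output-admissible set of a fixed linear plant becomes as the sampling period $\tau$ tends to zero. Enumerating saturation patterns gives a bound that is exponential in $1/\tau$. We assume that references are strictly admissible and that every constraint-admissible trajectory of the continuous-time loop converges to its target. The set is then proven to be determined by a number of transitions between saturation regions that does not depend on $\tau$. It is a union of polynomially many polytopes and can be computed exactly with polynomially many linear programs. For $n$ states and one input, $O(\tau^{-n(n+1)})$ polytopes suffice, whereas some plants require at least order $\tau^{-(n-1)}$ inequalities. Moreover, if the root locus joining the open-loop and closed-loop poles of a single-input system is real and positive, no trajectory makes more than $2n-1$ transitions. This bound is sharp, and the exponent $n(n+1)$ then drops to $n+1$.
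\end{abstract}

\section{Introduction}
The Maximal Output Admissible Set (MOAS) of a stable linear system collects the initial conditions whose response never violates the constraints \cite{GT}. Under standard assumptions it is a polytope. Its number of inequalities is at most proportional to a finite horizon $N$, for which a priori bounds can be found in \cite{OK}. For a given physical plant, $N$ is typically proportional to the sampling rate.

Letting the input saturate gives a larger set \cite{DD,CLG}, which is generally non-convex. Piecewise-affine methods \cite{Rak} express it as a union of polytopes, one per saturation pattern, but a system with $m$ inputs has $3^{mN}$ candidate patterns. Gautam and Nicotra \cite{GN} regard the maximal set as intractable and construct a polyhedral inner approximation. The outer loop of their algorithm is indexed by the number of \emph{transitions} between saturation regions. Their analysis bounds this number by a number of timesteps, although their examples settle after very few rounds. In continuous time, uniform bounds on the number of switchings are due to Sussmann \cite{Sus82} and Shen \cite{Shen}. These do not pass to the sampled system by approximation, since an arbitrarily small error can create additional crossings near a tangency. We are not aware of a polynomial bound on the size of the maximal set.

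This paper asks whether faster sampling increases the number of transitions that must be examined, and whether the maximal set is really exponentially complex. For a fixed plant whose admissible continuous-time trajectories converge, with strictly admissible references, the answer to both questions is negative. With one input, or with several inputs under a generic observability condition, the degree of the polynomial bound depends only on the dimensions, however slow or oscillatory the response is. Sections II and III give the notation and the problem. Section IV counts transitions. Section V counts patterns and proves the main result, Proposition \ref{prop:main}. Section VI gives examples and a lower bound.

\section{Notation}
The $j$-th row of $K$ is $[K]_j$, and $\|\cdot\|$ is the Euclidean norm. On sequences, $(Sv)_k=v_{k+1}$ and $\Delta=S-1$. Intervals of timesteps are sets of consecutive integers. A vector sequence is \emph{$\alpha$-narrow} on an interval if it vanishes identically there, or if its terms are nonzero and any two make an angle of at most $\alpha$. Constants in $O(\cdot)$ may depend on all the problem data, including the dimensions, but not on $\tau$.

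\section{Problem Setting}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=A_cx+B_cu,\qquad y=Cx+Du,
\end{equation}
with $x\in\reals^n$, $u\in\reals^m$, and $(A_c,C)$ observable. The input is confined to the box $\mc U=\{u~|~\underline u\le u\le\overline u\}$, and the output must remain in a polytope $\mc Y$. Both sets are compact neighborhoods of the origin. Let $K_c$ be such that $A_c-B_cK_c$ is Hurwitz.

Let the columns of $[G_x;G_u]$ be a basis of the null space of $[A_c~B_c]$, which has dimension $m$, and define
\[
\mc R=\{r~|~G_ur\in\mc U,~(CG_x+DG_u)r\in\mc Y\}.
\]
This set is compact by observability. We fix $\epsilon\in(0,1)$ and consider the state/reference pairs $z=(x,r)$ in $\mc Z=\reals^n\times(1-\epsilon)\mc R$.

\subsection{Sampled Closed Loop}
Given a sampling period $\tau$, the closed loop is
\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+Bu_k,\qquad u_k=\sigma(v_k),\qquad v_k=G_ur-K(x_k-G_xr),
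\end{equation}
with $y_k=Cx_k+Du_k$, where $\sigma$ is the componentwise saturation onto $\mc U$. We call $v$ the \emph{command}. The matrices depend on $\tau$ and satisfy $(A-I)G_x+BG_u=0$ and
\begin{equation}\label{eq:consistent}
(A-I)/\tau\to A_c,\qquad B/\tau\to B_c,\qquad K\to K_c\qquad\text{as }\tau\to0.
\end{equation}
This covers the zero-order hold and the Euler method. The \emph{continuous-time loop} is \eqref{eq:plant} with $u=\sigma(G_ur-K_c(x-G_xr))$.

The \emph{mode} $s_k\in\{-,0,+\}^m$ records whether each component of $v_k$ lies strictly below, within, or strictly above its limits. A \emph{transition} is a timestep with $s_{k+1}\ne s_k$, and the word $(s_0,\dots,s_{N-1})$ is the \emph{pattern} of length $N$. The \emph{cell} of a word is the set of $z\in\mc Z$ whose commands satisfy the non-strict versions of the corresponding inequalities. By induction on $k$, each cell is a polyhedron on which $x_0,\dots,x_N$ and $y_0,\dots,y_{N-1}$ are affine in $z$.

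\subsection{Maximal Input-Saturated Output-Admissible Set}
Our object is the maximal set of \cite{GN}, restricted to the references used by the algorithm of that paper:
\begin{equation}
\Om=\{z\in\mc Z~|~y_k\in\mc Y,~\forall k\ge0\}.
\end{equation}
The MOAS $\Oi$ is the subset on which $v_k\in\mc U$ for all $k$. A trajectory is \emph{$N$-admissible} if $y_0,\dots,y_{N-1}\in\mc Y$. Following the idea behind constraint sharing in \cite{GN}, we also define
\begin{equation}
\Omega^{[i]}=\{z\in\mc Z~|~y_k\in\mc Y\text{ whenever }(s_0,\dots,s_k)\text{ has at most }i\text{ transitions}\}.
\end{equation}
These sets decrease to $\Om$. Our results concern these exact sets, not the approximations computed in \cite{GN}.

\begin{asm}\label{as:conv}
For each $r\in(1-\epsilon)\mc R$, every solution of the continuous-time loop with $y(t)\in\mc Y$ for all $t\ge0$ converges to $G_xr$.
\end{asm}

This plays the role of the exclusion of limit cycles and undesirable equilibria in \cite{GN}. The next condition holds for generic $(A_c,B_c,K_c)$. It is only used to specify the exponent when $m>1$.

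\begin{asm}\label{as:obs}
The pair $(A_c-B_c\Theta K_c,[K_c]_j)$ is observable for every $j$ and every diagonal matrix $\Theta$ with entries in $\{0,1\}$.
\end{asm}

\subsection{Problem Statement}
We seek $i^*$ and $\kappa$, independent of $\tau$, that give $\Om$ the following properties for all sufficiently small $\tau$:
\begin{enumerate}
\item \textbf{Bounded Depth:} $\Om=\Omega^{[i^*]}$;
\item \textbf{Polynomial Size:} $\Om$ is a union of $O(\tau^{-\kappa})$ polytopes, each defined by $O(\tau^{-1})$ inequalities;
\item \textbf{Polynomial Cost:} These polytopes can be found with $O(\tau^{-\kappa-2})$ Linear Programs (LPs), each having $O(\tau^{-1})$ variables and constraints.
\end{enumerate}

\subsection{Solution Approach}
The argument has two steps:
\begin{itemize}
\item \textbf{Count transitions} on a fixed interval of physical time. This gives a polynomial bound whose degree depends on the length of the interval.
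\item \textbf{Count patterns} by showing that only boundedly many commands come within a small multiple of $\tau^n$ of a saturation limit. This removes the dependence of the degree on the interval.
\end{itemize}
For one input and a real positive root locus, both steps are sharpened by counting how often the commands of two trajectories cross.

\section{Transition Counting}
\subsection{Multi-Input Systems}
The idea is to control the direction of a vector of successive derivatives of the commands, and then discard the derivatives one at a time. Downward induction on the order of differentiation is borrowed from \cite{Sus79}. The following lemma takes the place of integration.

\begin{lmm}\label{lmm:cone}
For every dimension and every $\alpha\in(0,1)$, there exist $\beta\in(0,1)$ and $M_0$ with the following property. If the increments of a finite sequence $Y_k$ are nonzero and within angle $\beta$ of a fixed vector $e\neq0$, then its index set splits into at most $M_0$ intervals on which $Y$ is $\alpha$-narrow.
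\end{lmm}
\begin{proof}
By rotation, we may fix $e$. Choose a finite set $\mc L$ of unit vectors, none orthogonal to $e$, such that every unit vector is within distance $\sin(\alpha/2)$ of $\mc L$. For small $\beta$, each sequence $\ell^\top Y_k$, $\ell\in\mc L$, is monotone. The signs of these sequences, taken in $\{-,0,+\}$, are therefore constant on each of at most $2|\mc L|+1$ intervals.

Since $\mc L$ spans the space, $Y$ vanishes everywhere or nowhere on such an interval. If two normalized terms $a,a'$ made an angle larger than $\alpha$, then $\ell_0=(a-a')/\|a-a'\|$ would satisfy $\ell_0^\top a=-\ell_0^\top a'>\sin(\alpha/2)$. An element of $\mc L$ would then take opposite signs on $a$ and $a'$, which is excluded.
\end{proof}

\begin{prop}\label{prop:trans}
Given $\nu,\mu,L,T$, there exists $M$ with the following property. Let $\tau>0$, and let $\xi_k\in\reals^\nu$, $0\le k\le T/\tau$, satisfy
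\begin{equation}\label{eq:abs}
\xi_{k+1}=\xi_k+\tau\Bigl(F\xi_k+\sum_{j=1}^\mu b_j|g_j\xi_k|\Bigr),\qquad \|F\|,\|b_j\|,\|g_j\|\le L,
\end{equation}
where the $g_j$ are row vectors. Then the index set splits into at most $M$ intervals on which every $g_j\xi_k$ has a constant sign in $\{-,0,+\}$.
\end{prop}
\begin{proof}
We use induction on $\mu$, the case $\mu=0$ being trivial. Let $\Gamma$ have rows $g_j$, and put $Y^i=(\Gamma\xi,\Gamma F\xi,\dots,\Gamma F^i\xi)$. The nonlinear terms in \eqref{eq:abs} are bounded by a multiple of $\|\Gamma\xi\|$. Hence there is $c=c(\nu,\mu,L)>0$ such that
\begin{equation}\label{eq:chain}
\bigl\|\Delta Y^i_k/\tau-(0,\dots,0,\Gamma F^{i+1}\xi_k)\bigr\|\le c\|Y^i_k\|,\qquad 0\le i<\nu.
\end{equation}
We claim that, for each $i<\nu$ and $\alpha\in(0,1)$, the index set splits into intervals on which $Y^i$ is $\alpha$-narrow, in a number bounded in terms of $\alpha,\nu,\mu,L,T$.

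For $i=\nu-1$, the Cayley--Hamilton theorem and \eqref{eq:chain} give $\|\Delta Y^i_k\|\le c'\tau\|Y^i_k\|$. Thus $\|Y^i_k-Y^i_{k_0}\|\le(\ee^{c't_0}-1)\|Y^i_{k_0}\|$ whenever $0\le(k-k_0)\tau\le t_0$. It suffices to choose $t_0$ small and group the timesteps according to $\lfloor k\tau/t_0\rfloor$.

Suppose the claim holds for $i+1$. Given $\alpha$, take $\beta$ from Lemma \ref{lmm:cone}. Choose $\eta\in(0,1/2)$ and $\alpha'>0$ such that
\[
\alpha'\le\eta\sin(\alpha/2),\qquad c\eta+\alpha'\le\tfrac12\sin\beta.
\]
Consider an interval on which $Y^{i+1}$ is $\alpha'$-narrow. If $Y^{i+1}$ vanishes, so does $Y^i$. Otherwise, write $Y^{i+1}_k/\|Y^{i+1}_k\|=(a_k,a'_k)$, where $a'_k$ is the last block. Both $a_k$ and $a'_k$ vary by at most $\alpha'$, and there are two cases:
\begin{itemize}
\item If $\|a_k\|\ge\eta$ for some $k$, then $Y^i$ is already $\alpha$-narrow.
\item If $\|a_k\|<\eta$ throughout, fix $k_0$ in the interval. By \eqref{eq:chain}, $\Delta Y^i_k/(\tau\|Y^{i+1}_k\|)$ is within $c\eta+\alpha'$ of $(0,a'_{k_0})$, whose norm exceeds $1/2$. Lemma \ref{lmm:cone} splits the interval into at most $M_0$ suitable parts.
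\end{itemize}
This proves the claim.

Finally, take $i=0$ and $\alpha=1/(2\sqrt\mu)$. Every unit vector in $\reals^\mu$ has a component of modulus at least $1/\sqrt\mu$. On each interval, some $g_j\xi_k$ therefore has a constant sign. The corresponding term of \eqref{eq:abs} is linear there and can be absorbed into $F$. The induction hypothesis then applies with $\mu-1$ and $L+L^2$.
\end{proof}

Componentwise, $\sigma(v)=\frac12(\underline u+\overline u+|v-\underline u|-|v-\overline u|)$. Hence \eqref{eq:loop} has the form \eqref{eq:abs} with $\xi=(x,r,1)$ and $\mu=2m$, and \eqref{eq:consistent} gives a common $L$ for small $\tau$. The number of transitions up to physical time $T$ is thus bounded independently of $\tau$ and $z$.

\subsection{Single-Input Systems}\label{ssec:single}
This subsection applies to any loop \eqref{eq:loop} with $m=1$ and $A-BK$ Schur, whether or not it arises from sampling. Let $p$ and $q$ be the characteristic polynomials of $A$ and $A-BK$. The identity $K\,\mathrm{adj}(\lambda I-A)B=q(\lambda)-p(\lambda)$ eliminates the state from \eqref{eq:loop} and gives
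\begin{equation}\label{eq:scalar}
p(S)\bigl(v-\sigma(v)\bigr)+q(S)\sigma(v)=q(1)G_ur.
\end{equation}
If $d=v-v'$ is the difference of two solutions, then $\sigma(v_k)-\sigma(v'_k)=\theta_kd_k$ with $\theta_k\in[0,1]$. Therefore,
\begin{equation}\label{eq:diff}
p(S)[(1-\theta)d]+q(S)[\theta d]=0.
\end{equation}
For real monic polynomials $p,q$ of degree $\nu$ and a horizon $N$, we consider two conditions:
\begin{itemize}
\item \textbf{Real Locus (RL):} All roots of $(1-\theta)p+\theta q$ are real and positive, for every $\theta\in[0,1]$;
\item \textbf{Short Window (SW):} All roots of $pq$ are within distance $\delta$ of $1$, with $\nu N\delta\le1/2$.
\end{itemize}
For the loop \eqref{eq:loop}, the roots in (RL) are the eigenvalues of $A-\theta BK$. The next lemma is a variant of the classical disconjugacy tests of de la Vall\'ee Poussin, Levin, and Hartman; see \cite{Levin,Hartman}. We prove it in the form needed here.

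\begin{lmm}\label{lmm:sturm}
Assume (RL) or (SW), with $N\ge\nu$, and let $\theta_k\in[0,1]$. If $(d_0,\dots,d_{N-1})\ne0$ satisfies \eqref{eq:diff} for $0\le k<N-\nu$, then it has at most $\nu-1$ zeros and at most $\nu-1$ sign changes.
\end{lmm}
\begin{proof}
The solutions are the range of an $N\times\nu$ matrix $X$ whose first $\nu$ rows form the identity. It suffices to prove that all maximal minors $X_{\mc I}$, with rows in increasing order, are positive. Indeed, this excludes $\nu$ zeros. For $\mc J=\{k_0<\dots<k_\nu\}$, the identity $\sum_i(-1)^id_{k_i}X_{\mc J\smallsetminus k_i}=0$ then excludes $\nu$ sign changes.

We use induction on $N$, for all admissible $p,q,\theta$ simultaneously. The case $N=\nu$ is trivial. For $N>\nu$, there are three types of minors.\medskip

$\bullet~$\textbf{An End Row Is Missing:} Minors that avoid row $N-1$ are positive by induction. Those that avoid row $0$ are minors of the shifted equation multiplied by
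\[
X_{\{1,\dots,\nu\}}=(-1)^\nu\bigl((1-\theta_0)p(0)+\theta_0q(0)\bigr)>0,
\]
so they are positive too.\medskip

$\bullet~$\textbf{One Gap:} Let the complement of $\mc I$ be $\mc G=\{j,\dots,N-\nu+j-1\}$, with $0<j<\nu$. Suppose $X_{\mc I}=0$, so that a nonzero solution $d$ vanishes on $\mc I$. For $k\in\mc G$, $d_k$ is a fixed multiple of the minor obtained from $\mc I$ by replacing $N-1$ with $k$. We may therefore take $d>0$ on $\mc G$. Extend $a=(1-\theta)d\ge0$ and $b=\theta d\ge0$ by zero to all integers. The sequence $\rho=p(S)a+q(S)b$ is supported on the $\nu$ indices
\[
E=\{j-\nu,\dots,-1\}\cup\{N-\nu,\dots,N-\nu+j-1\}.
\]

Assume (RL), and write $\hat a(\lambda)=\sum a_k\lambda^{-k}$. The function $\hat\rho=p\hat a+q\hat b$ is positive for large $\lambda$ and has at most $\nu$ terms. By Descartes' rule, it has at most $\nu-1$ positive zeros, counted with multiplicity. We obtain a contradiction by exhibiting $\nu$ of them. This is immediate if $a=0$ or $b=0$. Otherwise, $\vartheta=\hat b/(\hat a+\hat b)$ maps $(0,\infty)$ into $(0,1)$. A common factor of $p$ and $q$ contributes all its roots, so we may cancel it and assume coprimality. Let $\lambda_i(t)$ be the ordered roots of $(1-t)p+tq$, which are continuous and positive on $[0,1]$. They are simple for $0<t<1$: a multiple root would be a critical point of $p/(p-q)$, and moving $t$ in one of the two directions would produce non-real roots. Each map $\lambda\mapsto\lambda_i(\vartheta(\lambda))$ has a positive fixed point by the intermediate value theorem. These fixed points are distinct zeros of $\hat\rho$, as required.

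Assume (SW) instead, and put $\phi(k)=\prod_{e\in E}(k-e)$. Then
\begin{equation}\label{eq:test}
0=\sum_k\phi(k)\rho_k=\sum_{k\in\mc G}\bigl(a_k\,[p(S^{-1})\phi]_k+b_k\,[q(S^{-1})\phi]_k\bigr).
\end{equation}
Expand $p(S^{-1})=\sum_ic_i(S^{-1}-1)^{\nu-i}$, where $c_0=1$ and $|c_i|\le\binom\nu i\delta^i$. The term $i=0$ applied to $\phi$ gives $(-1)^\nu\nu!$. Since the convex hull of $E$ has length $N-1$, the mean value theorem for differences gives $|(S^{-1}-1)^{\nu-i}\phi|\le\nu!N^i$ on $\mc G$. The other terms thus total at most $\nu!((1+N\delta)^\nu-1)<\nu!$ in modulus. Hence $p(S^{-1})\phi$, and likewise $q(S^{-1})\phi$, has sign $(-1)^\nu$ on $\mc G$. This contradicts \eqref{eq:test}.

Therefore $X_{\mc I}\ne0$ for all admissible data. To find its sign, deform $\theta$ to zero, replace the now irrelevant $q$ by $p$, and move the roots of $p$ along segments to $1$. The hypothesis is preserved throughout. For $p=(\lambda-1)^\nu$, the minor is a ratio of Vandermonde determinants and is positive.\medskip

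$\bullet~$\textbf{Several Gaps:} Let $\mc I$ contain $0$ and $l=N-1$. Let $i<k$ be the extreme elements of its complement, and let $j\in\mc I$ lie between them. With $\mc J=\mc I\smallsetminus\{j,l\}$, the three-term Pl\"ucker relation reads
\[
X_{\mc Jik}\,X_{\mc I}=X_{\mc Jij}\,X_{\mc Jkl}+X_{\mc Jjk}\,X_{\mc Jil}.
\]
The three minors that avoid $l$ are positive. The complements of $\mc Jkl$ and $\mc Jil$ have diameter less than $k-i$. Induction on this diameter gives $X_{\mc I}>0$.
\end{proof}

Lemma \ref{lmm:sturm} yields an interpolation property. Let $\mc V\subset\reals^N$ be the solution set of an equation of the form \eqref{eq:scalar}, of order $\nu$, with a given constant right-hand side. We identify $\mc V$ with $\reals^\nu$ through the first $\nu$ entries. By the lemma and the compactness of $[0,1]^N$, there is $c>0$ such that
\begin{equation}\label{eq:interp}
\|v_{\mc I}-v'_{\mc I}\|\ge c\|v-v'\|,\qquad\forall v,v'\in\mc V,\quad|\mc I|=\nu.
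\end{equation}
The map $v\mapsto v_{\mc I}$ is thus injective with closed image, and it is open by invariance of domain. It is therefore a piecewise-affine homeomorphism of $\mc V$ onto $\reals^\nu$. If $(A,K)$ is observable, then $x_0\mapsto(v_0,\dots,v_{n-1})$ is bijective, so every solution of \eqref{eq:scalar} is the command of a trajectory.

\begin{prop}\label{prop:single}
Let $m=1$ and $r\in(1-\epsilon)\mc R$. Under (SW), any $N$ consecutive modes contain at most $2n-1$ transitions. Under (RL), every trajectory has at most $2n-1$ transitions in total. The latter bound is attained whenever, in addition, $A$ is Schur and $(A,K)$ is observable.
\end{prop}
\begin{proof}
We may assume $N>n$. Both $\Delta v$ and $v-G_ur$ are differences of solutions of \eqref{eq:scalar}, so each has at most $n-1$ sign changes. Thus $v$ consists of at most $n$ monotone runs, each containing at most two transitions. A run with two transitions joins the two saturated regions and contains a sign change of $v-G_ur$. There are at most $n-1$ such runs, which gives the bound.

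For sharpness, prescribe $v_k=G_ur$ for $k=1,3,\dots,2n-3$, and let $v_0$ be large. Apply \eqref{eq:interp} with $v'\equiv G_ur$, taking for $\mc I$ these odd indices and one even index. This shows that $v_0,v_2,\dots,v_{2n-2}$ are all saturated, giving $2n-2$ transitions. If the final mode persisted, say the upper one, then \eqref{eq:scalar} would give $v_k-\overline u\to-q(1)(\overline u-G_ur)/p(1)<0$. Hence there is one more transition.
\end{proof}

\section{Pattern Counting}
A pattern is determined by the times and destinations of its transitions. The resulting exponent grows with the physical horizon. This section replaces it by one that depends only on the dimensions.

\subsection{General Root Locus}
\begin{prop}\label{prop:count}
Let $\mc B\subset\mc Z$ be bounded and $T>0$. There exists $\kappa$ such that, for small $\tau$ and uniformly in $N\le T/\tau+1$, the $N$-admissible trajectories starting in $\mc B$ have $O(\tau^{-\kappa})$ patterns of length $N$. If $m=1$, or if Assumptions \ref{as:conv} and \ref{as:obs} hold, one can take $\kappa=n(n+m)$.
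\end{prop}
\begin{proof}
Proposition \ref{prop:trans} leaves at most $(3^mN)^M$ patterns, which proves the first statement. For the second, Gr\"onwall's inequality shows that the states under consideration are uniformly bounded, and that the maps $z\mapsto v_k$, $k<N$, have a common Lipschitz constant $\Lambda$ independent of $\tau$. For a channel $j$ and one of its two limits $u^\circ$, call $e_k=[v_k]_j-u^\circ$ a \emph{margin}.\medskip

$\bullet~$\textbf{Small Margins Do Not Persist:} We claim that there is $\eta>0$ such that, for small $\tau$, none of these trajectories has a constant mode and $|e_k|\le\eta\tau^n$ at $n+1$ consecutive timesteps before $N$.

Otherwise, take counterexamples with $\eta,\tau\to0$. Along a subsequence, they have the same mode and margin, and the pairs $(x_k,r)$ at the first of these timesteps converge to $(x^*,r^*)$. Let $v^*$ be the limiting command, so that $[v^*]_j=u^\circ$. Let $\Theta$ be the diagonal matrix selecting the unsaturated channels of the mode, and put $F=(A-I-B\Theta K)/\tau$. Since the mode is constant,
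\[
\Delta^le_k/\tau^l=-[K]_jF^{l-1}\Delta x_k/\tau,\qquad l=1,\dots,n.
\]
The left-hand sides have modulus at most $2^n\eta$. In the limit, $f^*=A_cx^*+B_c\sigma(v^*)$ therefore belongs to the unobservable subspace of $(A_c-B_c\Theta K_c,[K_c]_j)$.

If $m=1$, this is also the unobservable subspace of $(A_c-B_cK_c,K_c)$. Moreover, $\sigma(v^*)=v^*$ gives $f^*=(A_c-B_cK_c)(x^*-G_xr^*)$. The invertible matrix $A_c-B_cK_c$ maps this subspace onto itself, so $K_c(x^*-G_xr^*)=0$.

Under Assumption \ref{as:obs}, we have $f^*=0$. Then $x^*$ is an equilibrium with output in $\mc Y$, and Assumption \ref{as:conv} gives $x^*=G_xr^*$.

In both cases, $v^*=G_ur^*$ is interior to $\mc U$. This contradicts $[v^*]_j=u^\circ$.\medskip

$\bullet~$\textbf{Small Margins Are Rare:} Call $k<N$ \emph{critical} if some margin satisfies $|e_k|\le\eta\tau^n$. Add the $4m$ functions $e\pm\eta\tau^n$ to the list of $g_j\xi$ in \eqref{eq:abs}, with coefficients $b_j=0$. Proposition \ref{prop:trans} gives at most $M'$ intervals on which the mode and the signs of these functions are constant, with $M'$ independent of $\tau$. By the previous step, an interval containing a critical timestep has at most $n$ elements. Each trajectory thus has at most $nM'$ critical timesteps.\medskip

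$\bullet~$\textbf{Covering:} Cover $\mc B\subset\reals^{n+m}$ by $O(\tau^{-n(n+m)})$ cubes of diameter at most $\eta\tau^n/\Lambda$. In each cube, select one $N$-admissible initial condition, if there is one. Every trajectory starting in that cube has the same mode as the selected one at the non-critical timesteps of the latter. The cube therefore contributes at most $3^{mnM'}$ patterns.
\end{proof}

\subsection{Real Root Locus}
Under (RL), the surfaces on which a command meets a limit are bent, but \eqref{eq:interp} makes them intersect like hyperplanes. They can then be handled by Zaslavsky's Euler characteristic method \cite{Zas}. As in Subsection \ref{ssec:single}, no sampling assumption is needed. Define
\[
P_\nu(N)=\sum_{j=0}^\nu2^j\binom Nj.
\]

\begin{prop}\label{prop:exact}
Let $m=1$, assume (RL), and let $N>n$. Then $\mc Z$ is covered by at most $P_{n+1}(N)$ cells of words of length $N$, and each cross-section with fixed $r$ is covered by at most $P_n(N)$. Every command sequence meets each saturation limit at most $n$ times. If $(A,K)$ is observable, each cross-section has at least $2^{n-1}\binom Nn$ patterns.
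\end{prop}
\begin{proof}
Consider $\mc V\cong\reals^\nu$ as in \eqref{eq:interp} and its $2N$ subsets $\{v_k=\underline u\}$ and $\{v_k=\overline u\}$. These surfaces are nowhere dense. Their complement is a disjoint union of nonempty open convex sets, one per pattern occurring there. Let $c_N$ be their number. Every $v\in\mc V$ satisfies the non-strict inequalities of one of these $c_N$ patterns.

Any $j\le\nu$ surfaces with distinct timesteps intersect in a set homeomorphic to $\reals^{\nu-j}$. Hence, if $h(v)$ denotes the number of surfaces through $v$,
\begin{equation}\label{eq:vertices}
\sum_{v:\,h(v)\ge\nu}\binom{h(v)}\nu=2^\nu\binom N\nu.
\end{equation}
The semialgebraic Euler characteristic is additive, invariant under semialgebraic homeomorphisms, and equal to $(-1)^j$ on $\reals^j$ \cite[Ch.~4]{vdD}. Inclusion--exclusion, together with $\sum_{j\ge\nu}(-1)^j\binom hj=(-1)^\nu\frac\nu h\binom h\nu$, gives
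\begin{equation}\label{eq:euler}
c_N=P_{\nu-1}(N)+\sum_{v:\,h(v)\ge\nu}\frac{\nu}{h(v)}\binom{h(v)}\nu\le P_\nu(N).
\end{equation}
Taking $\nu=n$ proves the bound for cross-sections.

Applying $\Delta$ to \eqref{eq:scalar} eliminates $r$. The new equation has order $n+1$, and its polynomials $(\lambda-1)p$ and $(\lambda-1)q$ satisfy (RL). This proves the bound for $\mc Z$. The constant sequences $\underline u$ and $\overline u$ solve the new equation but do not solve \eqref{eq:scalar}. By Lemma \ref{lmm:sturm}, a command agrees with either of them at most $n$ times. For $\nu=n$ we therefore have $h(v)\le2n$, and the lower bound follows from \eqref{eq:vertices}--\eqref{eq:euler}.
\end{proof}

\subsection{Computation of the Maximal Set}
It remains to show that a fixed physical horizon determines $\Om$. Let $\mc B_\tau$ be the intersection of $\mc Z$ with the bounding box of all $z\in\mc Z$ from which \emph{some} input sequence in $\mc U$ keeps $y_k\in\mc Y$ for $k\le1/\tau$. This set contains $\Om$ and is found with $2(n+m)$ LPs.

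\begin{lmm}\label{lmm:horizon}
The sets $\mc B_\tau$ are uniformly bounded for small $\tau$. Under Assumption \ref{as:conv}, there is $T$ such that, for small $\tau$ and $N_\tau=\lfloor T/\tau\rfloor+1$, every $N_\tau$-admissible trajectory satisfies $(x_{N_\tau},r)\in\Oi$.
\end{lmm}
\begin{proof}
If the first statement fails, take trajectories as in the definition of $\mc B_\tau$ with $\tau\to0$ and $\|x_0\|\to\infty$, and divide them by $\|x_0\|$. Since $\mc U$ and $\mc Y$ are bounded, a subsequence yields a unit vector $\xi$ with $C\ee^{A_ct}\xi=0$ on $[0,1]$. This contradicts observability.

Let $V$ be a strict quadratic Lyapunov function for $A_c-B_cK_c$. By \eqref{eq:consistent}, it also decreases along $A-BK$ for small $\tau$. Since $\epsilon>0$, there is $c>0$, independent of small $\tau$, such that $\mc E=\{z\in\mc Z~|~V(x-G_xr)\le c\}$ is unsaturated, safe, and forward invariant. Thus $\mc E\subseteq\Oi$.

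If the second statement fails, there are trajectories with $\tau\to0$ that remain admissible and outside $\mc E$ on physical time intervals of length tending to infinity. Their initial conditions have a convergent subsequence. Because the closed-loop vector field is globally Lipschitz, these trajectories converge on compact time intervals to a solution of the continuous-time loop. That solution has $y\in\mc Y$ and $V\ge c$ at all times, which contradicts Assumption \ref{as:conv}.
\end{proof}

For a word $s$ of length $N$, let $\mc Q_s$ be the polytope of $N$-admissible points of $\mc B_\tau$ that lie in the cell of $s$. Algorithm \ref{alg} is the usual enumeration with removal of infeasible words. It does not require knowledge of $T$.

\begin{algorithm}[ht]
\caption{Exact Computation of $\Om$}\label{alg}
\begin{algorithmic}[1]
\State Compute $\mc B_\tau$ and, as in \cite{GT}, $\Oi$
\State $\mc W\gets\{\text{empty word}\}$, $N\gets0$
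\Repeat
\State Replace each word of $\mc W$ by its $3^m$ extensions, and set $N\gets N+1$
\State Discard the words that are not patterns of $N$-admissible points of $\mc B_\tau$
\Until{$(x_N,r)\in\Oi$ for all $z\in\mc Q_s$ and all $s\in\mc W$}
\State \textbf{return} $\bigcup_{s\in\mc W}\mc Q_s$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:main}
Under Assumption \ref{as:conv}, there exist $i^*$ and $\kappa$ such that $\Om$ has the three properties of the Problem Statement for all sufficiently small $\tau$. If $m=1$, or if Assumption \ref{as:obs} also holds, one can take $\kappa=n(n+m)$. If $m=1$ and (RL) holds for all small $\tau$, one can take $i^*=2n-1$, and $O(\tau^{-(n+1)})$ polytopes suffice.
\end{prop}
\begin{proof}
By Lemma \ref{lmm:horizon}, $\Om$ is the set of $N_\tau$-admissible initial conditions.\medskip

$\bullet~$\textbf{Bounded Depth:} Proposition \ref{prop:trans} bounds the number of transitions in a pattern of length $N_\tau$ by some $i^*$ independent of $\tau$. Every point of $\Omega^{[i^*]}$ is therefore $N_\tau$-admissible, so $\Omega^{[i^*]}=\Om$. Under (RL), Proposition \ref{prop:single} gives $i^*=2n-1$.\medskip

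$\bullet~$\textbf{Polynomial Size:} The set $\Om$ is the union of the $\mc Q_s$ over the patterns $s$ of length $N_\tau$ of its points. Each $\mc Q_s$ has $O(N_\tau)$ inequalities, and Proposition \ref{prop:count} bounds the number of patterns. Under (RL), it suffices to use the words of Proposition \ref{prop:exact}, of which there are at most $P_{n+1}(N_\tau)$.\medskip

$\bullet~$\textbf{Polynomial Cost:} After each iteration, $\bigcup_{s\in\mc W}\mc Q_s$ is the set of $N$-admissible points of $\mc B_\tau$. It equals $\Om$ when the stopping test succeeds, which happens for some $N\le N_\tau$. Lemma \ref{lmm:horizon} also shows that $\Oi$ is determined by its first $N_\tau$ timesteps, so it has $O(\tau^{-1})$ inequalities and requires $O(\tau^{-1})$ LPs. Each word needs one feasibility LP, with a slack variable for the strict inequalities, and $O(\tau^{-1})$ LPs for the stopping test. By Proposition \ref{prop:count}, there are $O(\tau^{-\kappa})$ words per iteration. The total is $O(\tau^{-\kappa-2})$.
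\end{proof}

\begin{rmk}
Without Assumption \ref{as:conv}, one can fix $T$ and consider the points of $\Om$ that reach $\Oi$ within $T/\tau$ steps. This set is safe, forward invariant, and contains $\Oi$. By Proposition \ref{prop:count}, it is a union of polynomially many polytopes, with exponent $n(n+1)$ when $m=1$.
\end{rmk}

\section{Examples}
\subsection{Two Planar Systems}
The first example of \cite{GN} is an Euler discretization of the double integrator. For $K_c=[k_1~k_2]$ with $k_1,k_2>0$, the function $k_1x_2^2/2+\int_0^v\sigma$ has derivative $-k_2\sigma(v)^2$ along the continuous-time loop. LaSalle's principle gives Assumption \ref{as:conv}, so Proposition \ref{prop:main} applies to this plant.

The second example has $A=\left[\begin{smallmatrix}1&0.1\\0.1&1\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\0.1\end{smallmatrix}\right]$, so $p(\lambda)=(\lambda-0.9)(\lambda-1.1)$. For the discrete-time LQR gain with $Q=I$ and $R=1$, the return difference identity reads
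\[
c\,q(\lambda)q(1/\lambda)=p(\lambda)p(1/\lambda)+10^{-4}+10^{-2}(\lambda-1)(1/\lambda-1),\qquad c>0.
\]
Comparing coefficients of $\lambda^2$ gives $q(0)>0$, and setting $\lambda=0.9$ gives $q(0.9)<0$. Every convex combination of $p$ and $q$ is thus positive at $0$ and nonpositive at $0.9$, which implies (RL). No trajectory has more than three transitions, so $\Om=\Omega^{[3]}$.

\subsection{Comparison Between $\Oi$ and $\Om$}
Whereas $\Oi$ has $O(\tau^{-1})$ inequalities in every dimension, the exponent for $\Om$ must grow with $n$, even if cells are not used to represent it. Let $n\ge2$, $\nu=n-1$, and $x=(\zeta,\omega)\in\reals^\nu\times\reals$. Consider the Euler discretization of
\begin{equation}\label{eq:example}
\dot\zeta_i=-i\zeta_i+\gamma(\mathbf 1^\top\zeta-u),\quad i=1,\dots,\nu,\qquad\dot\omega=-\omega+\mathbf 1^\top\zeta,
\end{equation}
with $K=-[\mathbf 1^\top~0]$, $y=x$, and the limits
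\[
|\zeta_i|\le L,\qquad-L\le\omega\le1/4,\qquad-L\le u\le1.
\]

\begin{prop}
For sufficiently small $\gamma>0$ and sufficiently large $L$, this system satisfies Assumption \ref{as:conv} and, for small $\tau$, (RL). Moreover, there is $c>0$ such that, for small $\tau$, every description of $\Om$ by unions and intersections of half-spaces uses at least $c\tau^{-(n-1)}$ distinct inequalities.
\end{prop}
\begin{proof}
Take $\gamma\nu\le1/2$. Since $|v-\sigma(v)|\le|v-G_ur|$, the norm of the tracking error in $\zeta$ decays at rate at least $1/2$, which gives Assumption \ref{as:conv}. In discrete time, it contracts by a factor $1-\tau/2$ per step for $\tau\le1/n$. The matrices $A-\theta BK$ are block triangular with symmetric diagonal blocks close to the identity, which gives (RL).

It suffices to study the cross-section $r=0$. There, the $\zeta$-subsystem is itself a loop of order $\nu$ that satisfies (RL) and is observable from $v=\mathbf 1^\top\zeta$. Writing $\zeta$ for its initial state and $w=v-\sigma(v)$, we have
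\begin{equation}\label{eq:volterra}
v_k=\ell_k+\gamma\tau\sum_{j<k}\sum_{i=1}^\nu(1-i\tau)^{k-1-j}w_j,\qquad\ell_k=\sum_{i=1}^\nu(1-i\tau)^k\zeta_i.
\end{equation}
Put $N=\lfloor1/(2\tau)\rfloor$.\medskip

$\bullet~$\textbf{Many Patterns:} Fix $\nu$ disjoint closed intervals of positive length in $(0,1/2)$. There are at least $c_0\tau^{-\nu}$ sets $\mc I=\{k_1,\dots,k_\nu\}$ with $t_l=k_l\tau$ in the $l$-th interval, for some $c_0>0$. By \eqref{eq:interp}, each determines a state $\zeta^{\mc I}$ whose command equals $1$ on $\mc I$.

For $k\le N$, both $v_k$ and $\ell_k$ differ from $\sum_i\ee^{-ik\tau}\zeta_i$ by at most $c_1(\gamma+\tau)\|\zeta\|$, with $c_1$ depending only on $\nu$. The matrices $[\ee^{-it_l}]$ have uniformly bounded inverses. Hence $\zeta^{\mc I}$ is within a fixed multiple of $\gamma+\tau$ of the coefficient vector, in the basis $\ee^{-t},\dots,\ee^{-\nu t}$, of
\[
1-\prod_{l=1}^\nu(1-\ee^{t_l-t}).
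\]
This function is at least $2-\sqrt\ee>1/3$ on $[0,1/2]$. For small fixed $\gamma$ and small $\tau$, all the $\zeta^{\mc I}$ therefore lie in the open convex set
\[
\mc D=\{\zeta~|~\|\zeta\|<L_0,~\ell_k>1/4\text{ for }0\le k\le N\},
\]
where $L_0$ is independent of $\tau$ and $L$.

By Proposition \ref{prop:exact}, the command from $\zeta^{\mc I}$ equals $1$ only on $\mc I$. Since $\zeta\mapsto v_{\mc I}$ is a homeomorphism, there is a nonempty open subset of $\mc D$ on which every $k_l$ is a transition. A pattern has at most $2\nu-1$ transitions, so it arises in this way from at most $4^\nu$ sets $\mc I$. Thus at least $c_04^{-\nu}\tau^{-\nu}$ patterns of length $N$ occur, with strict inequalities, on open subsets of $\mc D$.\medskip

$\bullet~$\textbf{Boundary:} For $L>\sqrt\nu L_0$, trajectories from $\mc D$ reach neither the lower input limit nor the limits on $\zeta$. Then $w_j=\max(v_j-1,0)$. By \eqref{eq:volterra} and induction, $v_k$ and $w_k$ are convex on $\mc D$, and $v_k\ge\ell_k$. The constraint $\omega_k\le1/4$ is equivalent to $\omega_0\le1/4-\Psi_k(\zeta)$, where
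\[
\Psi_k=\tau\sum_{j<k}(1-\tau)^{-j-1}(v_j-1/4).
\]
After a fixed physical time, $v_j<1/4$ throughout $\mc D$. Hence $\Psi=\max_{k\ge0}\Psi_k$ is convex, piecewise affine, and bounded uniformly in $\tau$ and $L$. Since $\omega_k\ge\min(\omega_0,-\sqrt\nu L_0)$, the lower limit on $\omega$ is inactive near the graph of $1/4-\Psi$ for large $L$. This graph is therefore part of the boundary of the cross-section.\medskip

$\bullet~$\textbf{Distinct Hyperplanes:} For each pattern found above, select a point of its open subset near which $\Psi$ is affine. Suppose two selected points give the same affine function. By convexity, $\Psi$ is affine on the segment joining them. At the midpoint, $\Psi=\Psi_k$ for some $k>N$, because $v_j>1/4$ for $j\le N$. The convex function $\Psi_k\le\Psi$ must then be affine on the segment. So are its convex summands $v_0,\dots,v_N$ and, by \eqref{eq:volterra}, so are $w_0,\dots,w_{N-1}$. Consequently, no $v_j-1$ with $j<N$ has opposite signs at the endpoints, and the two patterns coincide.

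The boundary thus contains relatively open parts of at least $c_04^{-\nu}\tau^{-\nu}$ distinct hyperplanes. Any finite description by half-spaces must use all of them.
\end{proof}

\section{Conclusion}
This paper bounded the complexity of the maximal input-saturated output-admissible set of a fixed plant under fast sampling. With strictly admissible references and convergent admissible continuous-time trajectories, the set is determined by boundedly many transitions, and its size and the number of LPs needed to compute it are polynomial in the sampling rate. For one input and a real positive root locus, the sharp bound on transitions is $2n-1$. The lower bound shows that the degree must grow at least linearly with $n$, so convex approximations remain useful in high dimension. We have not determined whether the exponent $n(n+1)$ for general single-input plants can be made linear in $n$.

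\end{document}
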